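\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A Short Proof of the Error Bound for Distributed Mean Estimation with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a server that estimates the mean of $n$ vectors from $r$ bits per vector, helped by its own guess of each one. Liang and Wu bounded the optimal mean squared error in terms of chains of nearby clients. We give a short, self-contained proof of their theorem, with the same constants and for all parameters and chains. The proof rests on a three-bit quantizer that is exactly unbiased, however far its input is from the side information. It needs no tail bound, no bias estimate and no induction along the chains. It also gives a stronger bound, in which a factor of order $\log\log n$ is replaced by an absolute constant.
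\end{abstract}

\section{Introduction}
When a large model is trained on many machines, sending the local updates can cost more than computing them. The server usually needs only the average of the updates, so the basic task is to estimate a mean from short messages \cite{suresh}.

Often the server can already guess each update, for instance from an earlier round. Coding for a decoder that holds such side information goes back to Wyner and Ziv \cite{wz}. For mean estimation without a statistical model, it was studied by Davies \emph{et al.} \cite{davies} and by Mayekar, Suresh and Tyagi \cite{mst}. Liang and Wu \cite{lw} added bounds on the distances between clients, and let the estimate of one client's vector serve as side information for the next.

Two things make the analysis in \cite{lw} long. Its modulo quantizer fails when the side information is too far from the input, which causes a bias. Moreover, each error is passed down a chain of decoders. In this paper we remove both difficulties. We choose the scale of the quantizer at random, so that the aliasing at different scales cancels exactly in expectation. We then decode each client directly against the side information at the start of a chain, so that the chain enters only through the triangle inequality.

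The contributions are: 1) an unbiased three-bit quantizer, analyzed by one telescoping sum; 2) an elementary proof of the main theorem of \cite{lw} that invokes no result of \cite{lw} or \cite{mst}; 3) a stronger upper bound, free of the $\log\log n$ factor in both papers. The ideas that we borrow are credited in Section~\ref{secIdeas}.

\section{Problem Setting}
Client $i\in[n]\triangleq\{1,\ldots,n\}$ holds $x_i\in\mathbb{R}^d$, and the server holds $y_1,\ldots,y_n\in\mathbb{R}^d$. The inputs $\boldsymbol{x}=(x_i)$ and $\boldsymbol{y}=(y_i)$ are arbitrary, subject to
\begin{equation}\label{eqDist}
\|x_i-y_i\|_2\le\Delta_i,\qquad \|x_i-x_j\|_2\le\Delta_{ij}
\end{equation}
for all $i,j\in[n]$. All parties know the numbers $\Delta_i$ and $\Delta_{ij}=\Delta_{ji}$.

In an $r$-bit protocol $\pi$, Client $i$ sends $r$ bits computed from $x_i$ and shared randomness. From these messages, $\boldsymbol{y}$ and the shared randomness, the server computes an estimate $\hat{\bar x}$ of $\bar x\triangleq\frac1n\sum_{i=1}^n x_i$. The mean squared error (MSE) is
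\[
\mathcal{E}_\pi(\boldsymbol{x},\boldsymbol{y})\triangleq\E\|\hat{\bar x}-\bar x\|_2^2 .
\]
As in \cite{lw}, $\pi^*$ denotes the optimal $r$-bit protocol. To bound $\mathcal{E}_{\pi^*}$, it suffices to give one protocol that meets the bound on every input satisfying \eqref{eqDist}. Throughout, $\log$ has base $2$.

\section{Previous Work}
\subsection{The Bound of Liang and Wu}
Put
\[
\log k\triangleq\lceil\log(2+\sqrt{12\ln n})\rceil,\qquad A\triangleq79\log k+26 .
\]
For $n\ge2$ and $d\ge r\ge2\log k$, the estimator of \cite{mst} has MSE at most $A\sum_i d\Delta_i^2/(n^2r)$. The refinement in \cite{lw} assigns to each Client $i$ a \emph{chain}
\begin{equation}\label{eqChain}
\mathcal{L}_i:\ y_{i_1}\to x_{i_1}\to\cdots\to x_{i_l},\qquad i_l=i,
\end{equation}
whose length $l\ge1$ may depend on $i$. There the chains must respect a decoding order, a restriction that we will not need. For $t\in[l]$ let
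\begin{align*}
S_t&\triangleq\Delta_{i_1}^2+\sum_{s=1}^{t-1}\Delta_{i_si_{s+1}}^2,\\
c_t(n)&\triangleq\max\{576t^2/e,\ 3n+36/e^{2/3}\}.
\end{align*}
Set\footnote{This initial value is misprinted as $\Delta_1^2$ in \cite[Corollary 1]{lw}; compare \cite[Remark 3]{lw}. Remark~\ref{reGain} below covers the printed version as well.} $D^i_{i_1}\triangleq\Delta_{i_1}^2$ and, for $t>1$,
\begin{multline}\label{eqD}
D^i_{i_t}\triangleq3D^i_{i_{t-1}}+\max\Big\{tS_t,\\
\frac{c_t(n)(S_t+\Delta_{i_{t-1}i_t}^2)+3nD^i_{i_{t-1}}}{154}\Big\}.
\end{multline}

\begin{theorem}[Theorem 2 of \cite{lw}]\label{thLW}
Let $d\ge r\ge2\log k$. For all chains $\{\mathcal{L}_i\}_{i=1}^n$ and all inputs satisfying \eqref{eqDist},
\begin{equation}\label{eqLW}
\mathcal{E}_{\pi^*}(\boldsymbol{x},\boldsymbol{y})\le
A\sum_{i=1}^n\frac{d\Delta_i^2}{n^2r}
+B\sum_{i=1}^n\frac{d(D^i_{i_l}-\Delta_i^2)}{n^2r},
\end{equation}
where $B=A$ if $\sum_i(D^i_{i_l}-\Delta_i^2)\ge0$, and $B=(\log k)/8$ otherwise.
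\end{theorem}

The only earlier proof that we know is the one in \cite{lw}. It starts from the analysis of \cite{mst}, which requires a random rotation, truncated sub-Gaussian moments, a subsampling lemma, and separate bounds on the bias and the squared error. It then adds two inductions along each chain, one for correct decoding and one for the accumulated error. Our proof attains \eqref{eqLW} with a different protocol and avoids all of these steps. It makes no claim about the particular decoder of \cite{lw}.

\subsection{Related Techniques}\label{secIdeas}
Sending a rounded value modulo a small integer is the basic step of \cite{davies,mst}. Comparing the input and the side information with one shared random threshold also appears in \cite{mst}. Periodic quantization of dithered random projections was studied by Boufounos \cite{boufounos}. Removing a bias by sampling one term of a telescoping series is the single-term estimator of Rhee and Glynn \cite{rg}, and this kind of estimator is applied to gradient compression in \cite{zhl}.

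The closest precedent for our scalar quantizer is Miao's work on one-bit estimation of the mean of a scalar distribution \cite{miao}. Miao telescopes periodic residues over dyadic scales and samples one scale. The variance is then controlled by a moment, because a term vanishes when the input is close to the decoder's reference point. Lemma~\ref{leScalar} uses the same mechanism. The dyadic construction in \cite{miao} selects grid phases to avoid the jumps of the residues, treats a base scale separately, and bounds a truncation bias. By spending three bits and summing a continuous wave over all scales, we can omit these steps.

\section{New Protocol and New Upper Bound}
\subsection{New Protocol}
We build the protocol from a scalar quantizer and its extension to vectors.

\subsubsection{Scalar quantizer}
Let $\tau$ be the triangle wave of period $4$ with $\tau(u)=u$ on $[-1,1]$ and $\tau(u)=2-u$ on $[1,3]$. Define
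\[
\psi(u)\triangleq2\tau(u/2)-\tau(u).
\]
This function has period $8$ and is affine between consecutive integers, where its values are
\[
\begin{array}{c|cccccccc}
u&0&1&2&3&4&5&6&7\\ \hline
\psi(u)&0&0&2&2&0&-2&-2&0
\end{array}
\]
In particular, $|\psi|\le2$, and $\psi=0$ on $[-1,1]$.

Suppose that the encoder holds $a\in\mathbb{R}$ and the decoder holds $h\in\mathbb{R}$. They share a uniform $V\in[0,1)$ and an independent integer $J$ with
\[
P(J=j)=p_j\triangleq2^{-|j|}/3,\qquad j\in\mathbb{Z}.
\]
The encoder sends the three-bit message
\[
m=\lfloor2^{-J}a+V\rfloor\bmod8,
\]
and the decoder estimates $a-h$ by
\begin{equation}\label{eqT}
T=\frac{2^J}{p_J}\,\psi\big(m-\lfloor2^{-J}h+V\rfloor\big).
\end{equation}

\subsubsection{Vector quantizer}
Now the encoder holds $x\in\mathbb{R}^d$, the decoder holds $y\in\mathbb{R}^d$, and both know a bound $\rho\ge\|x-y\|_2$. If $\rho=0$, the decoder outputs $\hat x=y$. Otherwise they share a uniform $g\in\{-1,1\}^d$, independent of $(J,V)$, and run the scalar quantizer on
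\[
a=\langle g,x\rangle/\rho,\qquad h=\langle g,y\rangle/\rho .
\]
The decoder outputs $\hat x=y+\rho Tg$.

\subsubsection{The $r$-bit protocol}
Call $\Delta_{i_1}+\sum_{s=1}^{l-1}\Delta_{i_si_{s+1}}$ the \emph{weight} of the chain \eqref{eqChain}. For each $i$, fix a chain of least weight ending at $x_i$. Let $\rho_i$ be its weight and $y_{\sigma(i)}$ its starting point. Both $\rho_i$ and $\sigma(i)$ depend only on the known distance bounds, and the triangle inequality gives
\begin{equation}\label{eqTri}
\|x_i-y_{\sigma(i)}\|_2\le\rho_i .
\end{equation}

Let $q\triangleq\lfloor r/3\rfloor$. Client $i$ and the server run the vector quantizer $q$ times with $(x,y,\rho)=(x_i,y_{\sigma(i)},\rho_i)$, which takes at most $r$ bits. All $nq$ runs use independent randomness. The server's estimate $\hat{\bar x}$ is the average of the outputs $\hat x_{i,s}$, $i\in[n]$, $s\in[q]$. We call this protocol $\pi_0$.

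\subsection{New Upper Bound of MSE}
The scalar quantizer needs no assumption on $|a-h|$.

\begin{lemma}\label{leScalar}
For all $a,h\in\mathbb{R}$, the estimate \eqref{eqT} satisfies
\[
\E T=a-h,\qquad \E T^2\le12\Big(1+\frac87|a-h|^3\Big).
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{apLemma}.
\end{proof}

Averaging over $g$ gives the vector version, proved in Appendix~\ref{apCor}.

\begin{corollary}\label{coVector}
If $\|x-y\|_2\le\rho$, the vector quantizer satisfies
\[
\E\hat x=x,\qquad \E\|\hat x-x\|_2^2\le36d\rho^2 .
\]
\end{corollary}

\begin{theorem}\label{thNew}
For all $n,d\ge1$, $r\ge3$ and inputs satisfying \eqref{eqDist},
\begin{equation}\label{eqNew}
\mathcal{E}_{\pi_0}(\boldsymbol{x},\boldsymbol{y})\le\frac{36d}{n^2\lfloor r/3\rfloor}\sum_{i=1}^n\rho_i^2 .
\end{equation}
If $r\ge6$, then for all chains $\{\mathcal{L}_i\}_{i=1}^n$,
\begin{equation}\label{eqMin}
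\mathcal{E}_{\pi_0}(\boldsymbol{x},\boldsymbol{y})\le\frac{144d}{n^2r}\sum_{i=1}^n\min\{\Delta_i^2,D^i_{i_l}\}.
\end{equation}
\end{theorem}

\begin{Remark}\label{reGain}
For any nonnegative numbers in place of the $D^i_{i_l}$, the right side of \eqref{eqLW} is at least $(A-\frac18\log k)\sum_id\Delta_i^2/(n^2r)$. For $n\ge2$ this coefficient exceeds $262$, so \eqref{eqMin} implies \eqref{eqLW} for all such numbers. It also follows that the chains lower \eqref{eqLW} by less than one part in $632$. In \eqref{eqNew}, by contrast, each $\Delta_i^2$ is fully replaced by $\rho_i^2$.
\end{Remark}

\begin{Remark}
Suppose that all $\Delta_i$ equal $\Delta$ and that the distances between clients are unconstrained. By \cite[Theorem 3.5]{mst}, there is a universal $c>0$ such that every $r$-bit protocol with $r\le cd$ has worst-case MSE at least $c\Delta^2d/(nr)$. In this setting, \eqref{eqNew} is therefore optimal up to an absolute constant for $3\le r\le cd$.
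\end{Remark}

\begin{Remark}
The projections can be computed as quickly as those of \cite{mst,lw}. Let $d$ be a power of two. For each client, multiply the columns of the $\pm1$ Walsh--Hadamard matrix by independent uniform signs, and draw the $q$ vectors $g$ independently and uniformly from its rows. Given the signs, the runs are independent and $\E[gg^{\mathsf T}]=I$, so their errors are centered and uncorrelated. Each $g$ is still marginally uniform on $\{-1,1\}^d$. Hence \eqref{eqNew} remains valid, and the fast Hadamard transform reduces the work to $O(d\log d+r)$ arithmetic operations per client.
\end{Remark}

\section{Proof of Theorems \ref{thLW} and \ref{thNew}}
\begin{proof}[Proof of Theorem~\ref{thNew}]
By \eqref{eqTri} and Corollary~\ref{coVector}, the independent errors $\hat x_{i,s}-x_i$ have mean zero, and
\[
\mathcal{E}_{\pi_0}=\frac1{n^2q^2}\sum_{i,s}\E\|\hat x_{i,s}-x_i\|_2^2
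\le\frac{36d}{n^2q}\sum_{i=1}^n\rho_i^2 .
\]
This is \eqref{eqNew}. The chain $y_i\to x_i$ shows that $\rho_i\le\Delta_i$. For the chain $\mathcal{L}_i$, the Cauchy--Schwarz inequality gives
\[
\rho_i^2\le\Big(\Delta_{i_1}+\sum_{s=1}^{l-1}\Delta_{i_si_{s+1}}\Big)^2\le lS_l\le D^i_{i_l}.
\]
The last step is an equality if $l=1$, and otherwise follows from the first entry of the maximum in \eqref{eqD}. Finally, if $r\ge6$, then $q\ge2$ and $r\le3q+2\le4q$. This proves \eqref{eqMin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thLW}]
In both cases $0\le B\le A$, so the right side of \eqref{eqLW} equals
\begin{multline}\label{eqConvex}
\frac d{n^2r}\sum_{i=1}^n\big((A-B)\Delta_i^2+BD^i_{i_l}\big)\\
\ge\frac{Ad}{n^2r}\sum_{i=1}^n\min\{\Delta_i^2,D^i_{i_l}\}.
\end{multline}
If $n\ge2$, then $12\ln n>4$ and $\log k\ge3$. Thus $r\ge6$ and $A\ge263>144$, and \eqref{eqLW} follows from \eqref{eqMin} and \eqref{eqConvex}.

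If $n=1$, the server outputs $y_1$, with squared error at most $\Delta_1^2$. This suffices by \eqref{eqConvex}, because $D^i_{i_l}\ge\Delta_1^2$ and $Ad/r\ge1$.
\end{proof}

\section{Conclusion}
We derived the bound of Liang and Wu from the variance of an average of independent unbiased estimates, and removed its $\log\log n$ factor along the way. Our protocol uses the distances between clients only to select side information. We have not determined the optimal error for general $\Delta_i$ and $\Delta_{ij}$, where clients with nearly equal vectors may gain more by cooperating.

\appendix

\subsection{Proof of Lemma \ref{leScalar}}\label{apLemma}
Write $z=a-h$. Condition on $J=j$, and put
\[
u=2^{-j}z,\qquad N=\lfloor2^{-j}a+V\rfloor-\lfloor2^{-j}h+V\rfloor .
\]
Since $\psi$ has period $8$, we have $T=2^j\psi(N)/p_j$. Since $N$ is an integer with $|N-u|<1$, it equals $\lfloor u\rfloor$ or $\lceil u\rceil$.

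If $2^j\ge|z|$, then $|N|\le1$ and $T=0$. Using $|\psi|\le2$ at the other scales, we get
\begin{align*}
\E T^2\le\sum_{j:\,2^j<|z|}\frac{4\cdot4^j}{p_j}
&\le12\Big(\sum_{j<0}2^j+\sum_{j\ge0:\,2^j<|z|}8^j\Big)\\
&\le12\Big(1+\frac87|z|^3\Big).
\end{align*}
In particular, $T$ is integrable.

Every real $b$ satisfies $\E\lfloor b+V\rfloor=b$, so $\E[N\mid J=j]=u$. As $\psi$ is affine on $[\lfloor u\rfloor,\lceil u\rceil]$, it follows that $\E[\psi(N)\mid J=j]=\psi(u)$. Therefore
\begin{align*}
\E T&=\sum_{j\in\mathbb{Z}}2^j\psi(z/2^j)\\
&=\sum_{j\in\mathbb{Z}}\big(2^{j+1}\tau(z/2^{j+1})-2^j\tau(z/2^j)\big)=z .
\end{align*}
The sum telescopes to $z$ because $2^j\tau(z/2^j)$ equals $z$ once $2^j\ge|z|$, and tends to $0$ as $j\to-\infty$.\hfill$\square$

\subsection{Proof of Corollary \ref{coVector}}\label{apCor}
If $\rho=0$, then $\hat x=y=x$. Otherwise let $v=(x-y)/\rho$, so that $\|v\|_2\le1$ and $z=a-h=\langle g,v\rangle$. By Lemma~\ref{leScalar}, applied conditionally on $g$, and by $\E[gg^{\mathsf T}]=I$,
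\[
\E\hat x=y+\rho\,\E[\langle g,v\rangle g]=y+\rho v=x .
\]
Expanding the powers of $z$ gives
\[
\E z^2=\|v\|_2^2\le1,\qquad \E z^4=3\|v\|_2^4-2\sum_{s=1}^dv_s^4\le3 .
\]
Hence $\E|z|^3\le\sqrt3<7/4$ by the Cauchy--Schwarz inequality. Since $x$ is the mean of $\hat x$ and $\|g\|_2^2=d$, Lemma~\ref{leScalar} yields
\begin{align*}
\E\|\hat x-x\|_2^2&\le\E\|\hat x-y\|_2^2=d\rho^2\,\E T^2\\
&\le12\Big(1+\frac87\cdot\frac74\Big)d\rho^2=36d\rho^2 .\tag*{$\square$}
\end{align*}

\end{document}
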